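\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\TV}{TV}

\title{Variational Autoencoders Must Entangle\\ Many Independent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unsupervised disentanglement is impossible without inductive biases, and the usual reply is that the Gaussian encoder of a variational autoencoder (VAE) supplies one. We prove that this bias works \emph{against} disentanglement once the data has many factors of variation. We allow $d$ independent factors and any nonlinear generator on which each factor has a bounded effect. We measure a model by the excess $\Delta$ of its loss over the rate--distortion bound. We first show that the mean representation of every VAE with $O(d)$ latent dimensions and $\Delta=o(d)$ is either collapsed or \emph{chaotic}: resampling only $O(\Delta+1)$ factors moves it by a constant fraction of the distance between unrelated observations. The resulting tradeoff between loss and sensitivity is optimal up to logarithmic factors. Then we show that every disentangled factor costs a constant number of nats. As a consequence, optimal $\beta$-VAE, FactorVAE, $\beta$-TCVAE and DIP-VAE-II models disentangle at most $O(\log d)$ of the $d$ factors, even when the factors are identifiable. The results are asymptotic in $d$, and their constants are not explicit. They suggest that scaling these methods to rich scenes requires a different posterior family or objective, or an explicit restriction on the networks.
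\end{abstract}

\section{Introduction}

Suppose that an observation $x=G(s)$ is generated from independent factors of variation $s_1,\dots,s_d$, such as the positions and colors of the objects in a scene. A representation $r(x)$ is \emph{disentangled} if its coordinates track the factors separately, so that changing one factor changes little else. The standard methods train a VAE with a diagonal Gaussian encoder and take $r(x)$ to be the encoder mean (Higgins et al., 2017; Kim and Mnih, 2018; Chen et al., 2018; Kumar et al., 2018).

Locatello et al.\ (2020) proved that no unsupervised method can succeed on all generative models, because differently entangled models can produce the same observations. In a large experimental study, they also found that the training losses do not reliably select disentangled models. Their theorem does not explain this finding. It constructs pairs of indistinguishable models, and it leaves open that a given method has the right inductive bias for the data we care about. They asked for the role of such biases to be made explicit.

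Later work proposed an optimistic answer. Diagonal posteriors favor decoders with orthogonal Jacobian columns (Rolinek et al., 2019; Kumar and Poole, 2020; Reizinger et al., 2022; Allen, 2024), and orthogonality helps to identify the factors (Gresele et al., 2021; Simon et al., 2026). This suggests that, on suitable data, a VAE will disentangle if it is large enough and optimized well enough.

We show that the opposite happens when the number of factors grows and the effect of each one stays bounded. On \emph{every} such data set, \emph{every} nearly optimal model fails to disentangle. The obstruction is the Gaussian shape of the posterior, and it is present even if each factor controls its own pixel.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that a nearly optimal VAE has a collapsed or chaotic mean representation (Theorem~\ref{thm:chaos}). Apart from bounded effects, the theorem assumes nothing about the generator. It places no condition on the distributions of the factors, the networks or the posterior variances.
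\item We prove that each disentangled factor costs a constant number of nats, for any latent dimension (Theorem~\ref{thm:count}). Optima of four standard objectives therefore disentangle only $O(\log d)$ factors (Corollary~\ref{cor:objectives}).
\item We show that our tradeoff between loss and sensitivity is optimal up to logarithmic factors (Theorem~\ref{thm:sharp}). We also show that neither the bounded effects nor the Gaussian posterior can be dropped.
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:related} covers other related work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:main} presents the main theorem. Section~\ref{sec:count} applies it to the standard objectives, and Section~\ref{sec:sharp} examines its sharpness. Section~\ref{sec:conclusion} concludes. The proofs and a list of limitations are in the appendices.

\section{Other Related Work}\label{sec:related}

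The nonidentifiability of nonlinear independent component analysis goes back to Hyv\"arinen and Pajunen (1999). Dai and Wipf (2019) showed that entangled VAEs with full covariance can attain the optimum. Zietlow et al.\ (2021) showed experimentally that small changes to a data set can destroy disentanglement. Vu et al.\ (2026) study the loss of information at large $\beta$ in a linear Gaussian model. The analysis of Reizinger et al.\ (2022) sends the decoder noise to zero with $d$ fixed. We fix the noise and let $d$ grow.

The closest result we know is due to Shekhovtsov et al.\ (2022). They show that a VAE whose evidence lower bound is exactly tight must have a generalized linear encoder and decoder. Their approximate version concerns finite spaces on which all posterior probabilities are bounded below. We treat continuous latent variables and gaps as large as a constant times $d$, and we determine consequences for the dependence of $r$ on the factors.

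The view of a VAE as a lossy code over a Gaussian channel is due to Alemi et al.\ (2018) and Burgess et al.\ (2018). Gastpar et al.\ (2003) characterized when symbol-by-symbol transmission is exactly optimal, which is an early form of our question for separable data. Mazumdar et al.\ (2014) and Wen and Gohari (2026) study how much the output of a discrete code must change when its input is edited. Our notion of chaos is a quantitative form of noise sensitivity (Benjamini et al., 1999).

Our proofs borrow several ideas. The optimal rate--distortion channel is the exponential mechanism of differential privacy (McSherry and Talwar, 2007; Mir, 2012), while Gaussian noise is not purely private (Dwork and Roth, 2014). We choose a scale at which correlations are small by the pigeonhole argument of Montanari (2008) and Raghavendra and Tan (2012). We reduce to binary factors with the paired samples of Steinke and Zakynthinou (2020). One step is an approximate argument about common information in the sense of G\'acs and K\"orner (1973).

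\section{Setting}\label{sec:setting}

\subsection{Considered Data}
The factors $s_i\sim P_i$ are independent and take values in standard Borel spaces, so they may be discrete, continuous or vector valued. We write $P=\prod_iP_i$. The generator $G$ is measurable. A decoder outputs a parameter $y$ in a compact metric space $\cY$ and pays
\[
\ell(s,y)=-\tfrac1\beta\log p\big(G(s)\mid y\big).
\]
We assume that $\ell$ is bounded, measurable in $s$ and continuous in $y$. The following assumption holds throughout.

\begin{assumption}[Bounded effects]\label{ass}
If $s$ and $s'$ differ in one factor, then $|\ell(s,y)-\ell(s',y)|\le b$ for all $y\in\cY$.
\end{assumption}

For example, let the pixels lie in $[0,1]$, and suppose that changing one factor changes the image by at most $B$ in $\ell_1$ norm. This covers scenes with any number of objects of bounded size, with arbitrary occlusions. A Gaussian decoder with means in $[0,1]$ and variance $w$ then has $b=B/(\beta w)$. A Bernoulli decoder with logits in $[-\Lambda,\Lambda]$ has $b=B\Lambda/\beta$.

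\subsection{Considered Methods}
A \emph{model} consists of measurable maps $r(x)\in\R^m$, $v(x)\in(0,\infty)^m$ and $f(z)\in\cY$. Its latent variable is $z\sim\mathcal N(r(x),\operatorname{diag}v(x))$. We write $Q$ for the joint law of $(s,z)$, $\gamma_m$ for the standard Gaussian prior, and $r(s)$ for $r(G(s))$. The $\beta$-VAE loss, divided by $\beta$, is
\[
\cL=\E\,\ell(s,f(z))+\E\,\KL\big(Q(z\mid s)\,\|\,\gamma_m\big).
\]
We consider only models with finite loss. The FactorVAE and $\beta$-TCVAE losses add a nonnegative multiple of the total correlation of $Q(z)$ to $\cL$, taken with $\beta=1$. The DIP-VAE-II loss instead adds
$\lambda_{od}\sum_{j\ne j'}\Cov(z_j,z_{j'})^2+\lambda_d\sum_j(\Var z_j-1)^2$.

The rate--distortion bound and the \emph{gap} of a model are
\[
\cL_0=\min_{\nu}\ \E\Big[-\log\int e^{-\ell(s,y)}\,\nu(dy)\Big],\qquad \Delta=\cL-\cL_0,
\]
where $\nu$ ranges over probability measures on $\cY$. The minimum exists by compactness, and $\Delta\ge0$ by Lemma~\ref{lem:dual}. For $\beta=1$, the value $-\cL_0$ is the best expected log-likelihood of any mixture of decoder distributions.

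\subsection{Considered Metrics}
For a random vector we write $\Var(r)=\E\|r-\E r\|^2$. Let $s'$ be obtained from $s$ by resampling a uniformly random set of $k$ factors, and define the \emph{sensitivity}
\[
D_k=\E\|r(s)-r(s')\|^2 .
\]
This is an interventional measure in the spirit of Suter et al.\ (2019). It is nondecreasing in $k$, and $D_d=2\Var(r)$. The Efron--Stein inequality gives $D_k\le kD_1$. If each coordinate of $r$ depends on one factor, then $D_k=(k/d)D_d$. The same holds for any linear transformation of such a representation.

We call the factor $s_i$ \emph{$(\theta,\eta)$-disentangled} if some coordinate $r_j$ satisfies
\[
\Var(r_j)\ge\theta\qquad\text{and}\qquad\E\Var(r_j\mid s_i)\le\eta .
\]
The first condition discards inactive coordinates. The FactorVAE metric, as implemented by Locatello et al.\ (2020), does the same with $\theta=0.05$. Some threshold is needed, because an unused coordinate can hold an arbitrarily small copy of a factor at arbitrarily small cost.

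\section{Impossibility Result}\label{sec:main}

Our main theorem says that a model cannot have a small gap, a representation of substantial variance and low sensitivity at the same time. It is proved in Appendix~\ref{app:chaos}.

\begin{theorem}\label{thm:chaos}
For all $b,\kappa,\alpha>0$ there is $c>0$ such that the following holds for every $d$ and every data set satisfying Assumption~\ref{ass}. Consider a model with $m\le\kappa d$ and $\Var(r)\ge\alpha d$. Then, for every $1\le k\le d$,
\[
\Delta\le ck\quad\Longrightarrow\quad D_k\ge cd .
\]
In particular, $(\Delta+1)\,D_1\ge c'd$ for a constant $c'=c'(b,\kappa,\alpha)>0$.
\end{theorem}

Consider a sequence of models with $m=O(d)$ and $\Delta=o(d)$. Every such model has $D_d=O(d)$, by~\eqref{eq:tail} below. Along subsequences there are thus two possibilities. In the first, $\Var(r)=o(d)$, and we call the representation \emph{collapsed}. Only $o(d)$ coordinates are then active, which is too few to give each factor its own. In the second, resampling $O(\Delta+1)$ factors moves $r$ by a constant fraction of the distance between independent observations, and we call the representation \emph{chaotic}. A disentangled representation moves that far only when a constant fraction of all factors is resampled.

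The theorem also excludes representations that could be repaired by a rotation, or that involve only interactions of low order. Let $r=\sum_Sr_S$ be the Efron--Stein decomposition over sets $S$ of factors. A random $k$-set meets $S$ with probability at most $k|S|/d$, so for every $q$,
\[
D_k\le\frac{2qk}{d}\Var(r)+2\sum_{|S|>q}\E\|r_S\|^2 .
\]
Hence a constant fraction of the variance of a chaotic representation lies in interactions among $\Omega(d/(\Delta+1))$ or more factors.

The proof starts from the observation that the ideal posterior is never very confident about any single factor: the latent variable changes its odds by a bounded ratio. Gaussian noise cannot hide a shift of the mean to within a bounded ratio, since its far tails reveal the shift. The difficulty is that a factor may be spread over all coordinates, and may be hidden by the other factors or by data-dependent variances. We argue in three steps.
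\begin{enumerate}
\item We hide $N$ factors, for a suitably chosen $N$. A spectral argument turns the observation about tails into the statement that a truncation of $r$ can be recovered from $z$ and the other factors with squared error $o(N)$.
\item If $r$ had low sensitivity, it could also be recovered from most of the factors without $z$. What is computed from $z$ must be noisy in each factor, while what is computed from the factors is deterministic. The two can agree only if $r$, seen through unit noise, says almost nothing about a typical factor.
\item The aggregated posterior is close to the prior, and this forces such a representation to collapse.
\end{enumerate}

\section{How Many Factors Can a Good Model Disentangle?}\label{sec:count}

A chaotic representation might still disentangle some of the factors. The next theorem bounds their number, with no condition on the latent dimension. The proofs for this section are in Appendix~\ref{app:count}.

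\begin{theorem}\label{thm:count}
For all $b,\theta>0$ there is $\eta>0$ such that every model, on every data set satisfying Assumption~\ref{ass}, has at most $\Delta/\eta$ factors that are $(\theta,\eta)$-disentangled.
\end{theorem}

To apply both theorems to trained models, we need to know that a small gap is attainable. This follows from one-shot source coding (Li and El Gamal, 2018).

\begin{proposition}\label{prop:attain}
For every $m\ge1$ there is a model with $\Delta\le\frac32\log d+6b+5$, zero total correlation, and DIP-VAE-II penalty at most $\lambda_d$.
\end{proposition}

All the penalties are nonnegative. A model whose penalized loss is within $t$ of the infimum therefore has $\Delta\le t+\frac32\log d+6b+5+\lambda_d$, which gives the following.

\begin{corollary}\label{cor:objectives}
Fix $b,\theta,\kappa,\alpha$ and the hyperparameters of the $\beta$-VAE, FactorVAE, $\beta$-TCVAE or DIP-VAE-II. There are $\eta,c,C>0$ such that, for $d\ge2$, every model whose loss is within $t$ of the infimum over models of the same latent dimension has both of these properties.
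\begin{enumerate}
\item At most $C(t+\log d)$ factors are $(\theta,\eta)$-disentangled.
\item If $m\le\kappa d$ and $\Var(r)\ge\alpha d$, then $D_k\ge cd$ whenever $C(t+\log d)\le k\le d$.
\end{enumerate}
\end{corollary}

Beating every disentangled model need not require a large network. Call the data \emph{separable} if $\cY=\prod_i\cY_i$ and $\ell=\sum_i\ell_i(s_i,y_i)$, with each factor observed in its own patch. The bound $\cL_0$ is then additive (Appendix~\ref{app:tools}). Applying Proposition~\ref{prop:attain} to blocks of $L$ factors gives $\Delta=O(d\log L/L)$. For a large constant $L$, this is below the gap $\eta d$ of every fully disentangled model. For identically distributed patches, the resulting model repeats one fixed computation $d/L$ times.

\subsection{Implications}
Locatello et al.\ (2020) observed that the training loss is a poor guide to disentanglement. With many factors it becomes a misleading guide. If a pool of models contains one with gap $o(d)$, then selecting by $\cL$ rejects every model that disentangles a constant fraction of the factors. Penalizing the total correlation does not help, at any strength. By Lemma~\ref{lem:dual}, the total correlation of the sampled representation is at most $\Delta$, so it is already small for the chaotic models.

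\section{Can the Results Be Improved?}\label{sec:sharp}

The tradeoff in Theorem~\ref{thm:chaos} has the right order, up to logarithmic factors. The proof is in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $x=s$ be uniform on $\{0,1\}^d$, let $\cY=\{0,1\}^d$, and let $\ell(s,y)=b\|s-y\|_1$. There are $\alpha,C>0$, depending only on $b$, with the following property. For every integer $L\ge C$ and every sufficiently large multiple $d$ of $L$, some model with $m=d$ satisfies
\[
\Var(r)\ge\alpha d,\qquad \Delta\le C\,\frac{d\log L}{L},\qquad D_1\le CL\log L .
\]
\end{theorem}

Up to an additive constant, this loss is that of a Bernoulli decoder with logits $\pm b$. The models in Theorem~\ref{thm:sharp} have $(\Delta+1)D_1=O(d\log^2L)$. They also show that the chaotic alternative occurs for arbitrarily small $\Delta/d$.

Assumption~\ref{ass} cannot be dropped. For Gaussian data and a Gaussian decoder, a linear VAE attains the likelihood of probabilistic PCA and recovers the principal axes (Lucas et al., 2019). If the factors are the principal components and their variances exceed the decoder noise, this is a disentangled model with no gap.

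The Gaussian posterior cannot be dropped either. On separable data, let $\nu_i$ be the minimizer in $\cL_0$ for the $i$-th patch, and let $f_i$ map $\gamma_1$ to $\nu_i$. Use the factorized encoder
\[
Q(dz_i\mid s_i)\ \propto\ e^{-\ell_i(s_i,f_i(z_i))}\,\gamma_1(dz_i).
\]
Its loss is exactly $\cL_0$, and $z_i$ depends only on $s_i$.

\subsection{Implications}
The cost of disentangling comes from the shape of the posterior, and not from its factorization. Indeed, the proof of Theorem~\ref{thm:count} uses only that each $z_j$ is symmetric about $r_j$ given $x$. It therefore applies to full-covariance Gaussian encoders as well.

\section{Conclusions}\label{sec:conclusion}

We have shown that, with many factors of bounded effect, the VAE objective prefers entangled representations by a margin linear in the number of factors. This holds on each such data set, so no identifiability assumption within this class can remove it. We see two directions for future research.

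\subsection{Inductive Biases Beyond the Objective}
If a VAE disentangles many factors, then it is far from optimal, and its architecture or its training has kept it there. A theory of such successes has to describe these restrictions.

\subsection{Other Posterior Families}
Factorized posteriors that may be asymmetric remove the obstruction on separable data. It is open when they also make the disentangled solution the only optimum.

\appendix

\section{Common Tools}\label{app:tools}

Logarithms are natural. We put $\eps=2b$, and $g,g',\dots$ denote fresh standard Gaussian variables or vectors. We use the Donsker--Varadhan inequality $\E_\mu h\le\KL(\mu\|\mu')+\log\E_{\mu'}e^h$. We also use Pinsker's inequality, which for two laws on $\{\pm1\}$ bounds the squared difference of the means by twice the divergence.

Let $B_u$ be an independent Brownian motion and $\tilde X_u=X+B_u/u$. Then
\begin{equation}\label{eq:immse}
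\frac{d}{du}I(X;\tilde X_u)=\tfrac12\E\Var(X\mid\tilde X_u),\qquad
\frac{d}{du}\E\Var(U\mid\tilde X_u)=-\E\|\Cov(U,X\mid\tilde X_u)\|_F^2 ,
\end{equation}
where $U$ is $X$ or a bounded variable jointly distributed with $X$. The first identity is due to Guo et al.\ (2005). The second follows from It\^o's isometry and the filtering equation (Liptser and Shiryaev, 2001, Chapter 8). We apply them conditionally on side information, given which $X$ is a finite mixture of Gaussians or point masses, and then average. In particular, $I(X;\tilde X_u)$ is concave in $u$.

Let $\nu^*$ be a minimizer in the definition of $\cL_0$, and put
\[
\Phi(s)=-\log\int e^{-\ell(s,y)}\nu^*(dy),\qquad Z(y)=\E\,e^{\Phi(s)-\ell(s,y)},\qquad
\pi(ds\mid z)=\frac{e^{\Phi(s)-\ell(s,f(z))}}{Z(f(z))}P(ds).
\]
The next lemma combines rate--distortion duality (Csisz\'ar, 1974) with the usual decomposition of the KL term (Hoffman and Johnson, 2016).

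\begin{lemma}\label{lem:dual}
We have $Z\le1$ everywhere and $Z=1$ almost everywhere for $\nu^*$. Every model satisfies
\begin{equation}\label{eq:gap}
\KL(Q(z)\|\gamma_m)+\E\,\KL\big(Q(s\mid z)\,\|\,\pi(s\mid z)\big)\le\Delta .
\end{equation}
Changing one factor changes $\log(d\pi/dP)$ by at most $\eps$. Consequently, the law of $s_i$ under $\pi$, given $z$ and any other factors, has a density in $[e^{-\eps},e^\eps]$ with respect to $P_i$.
\end{lemma}

\begin{proof}
The derivative of the functional defining $\cL_0$ at $\nu^*$, in the direction of a point mass at $y$, is $1-Z(y)$. It is nonnegative, and $\int Z\,d\nu^*=1$, which proves the first claim. We have $\E\Phi=\cL_0$ and $\E\KL(Q(z\mid s)\|\gamma_m)=\KL(Q(z)\|\gamma_m)+I(s;z)$. Hence the left side of~\eqref{eq:gap} equals $\Delta+\E\log Z(f(z))\le\Delta$. Finally, $\Phi$ inherits Assumption~\ref{ass} from $\ell$. A bound on density ratios in one factor is preserved by conditioning on other factors and by integrating them out.
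\end{proof}

For separable data, the sum of the functions $\Phi$ of the patches satisfies $\E e^{\Phi-\ell(\cdot,y)}\le1$ for all $y$. Jensen's inequality then gives $\cL_0\ge\E\Phi$. Product measures $\nu$ give the reverse inequality, so $\cL_0$ is additive.

Let $T(K)=\log\E\exp((|g|-K)_+^2/4)$ for scalar $g$. Then $T(0)\le\frac12$, and $T(K)\to0$ as $K\to\infty$. For a set $S$ of coordinates, the Jensen and Donsker--Varadhan inequalities give
\begin{equation}\label{eq:tail}
\sum_{j\in S}\E(|r_j|-K)_+^2\le\sum_{j\in S}\E(|z_j|-K)_+^2\le4\KL(Q(z_S)\|\gamma_{|S|})+4|S|\,T(K).
\end{equation}
In particular, $\E\|r\|^2\le\E\|z\|^2\le4\Delta+2m$.

\begin{lemma}[Reflection]\label{lem:reflect}
Let $\mu_+$ and $\mu_-$ be probability measures on $\R$ with all exponential moments, symmetric about $h_+$ and $h_-$ respectively. If $\Lambda^{-1}\mu_-\le\mu_+\le\Lambda\mu_-$ for some $\Lambda<\infty$, then $h_+=h_-$.
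\end{lemma}

\begin{proof}
The moment generating functions satisfy $m_\pm(t)/m_\pm(-t)=e^{2h_\pm t}$. Hence $e^{2(h_+-h_-)t}\le\Lambda^2$ for all real $t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:chaos}}\label{app:chaos}

The last claim follows from the first, in which we may assume $c\le1$. If $\Delta\le cd$, take $k=\max(1,\lceil\Delta/c\rceil)$ and use $D_k\le kD_1$. Otherwise use $D_1\ge D_d/d\ge2\alpha$.

Suppose that the first claim fails. Then there is a sequence of data sets, models and integers $k$, with $b,\kappa,\alpha$ fixed, such that $\Delta/k\to0$ and $D_k/d\to0$. All limits below refer to this sequence. Since $D_k\ge D_1\ge2\alpha$, we have $d\to\infty$. After replacing $k$ by $\min(k,\lceil\sqrt{(\Delta+1)d}\rceil)$, we may assume
\[
\Delta=o(k),\qquad k=o(d),\qquad D_k=o(d).
\]
We will contradict $\Var(r)\ge\alpha d$.

\subsection{Truncation, Binary Factors and the Choice of Scales}

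\paragraph{Truncation.}
Fix $K$ with $16\kappa T(K/2)\le\alpha/2$. Let $\clip$ be the coordinatewise projection onto $[-K,K]$. Let $\chi$ equal $1$ on $[0,2]$, equal $0$ on $[3,\infty)$, and be linear in between. Define
\[
\varphi_j=\clip(r_j)\,\chi(v_j).
\]
For each $t>0$, the Donsker--Varadhan inequality gives $\sum_j\Pr(|z_j|>t)\le\Delta+2m\Pr(|g|>t)$. On the other hand, $\Pr(|z_j|>t)\ge\Pr(v_j>2)\Pr(|g|>t/\sqrt2)$. The ratio of the two Gaussian tails tends to zero as $t\to\infty$. Thus $\sum_j\Pr(v_j>2)=o(d)$, and
\begin{equation}\label{eq:trunc}
\E\|\varphi-\clip(r)\|^2=o(d).
\end{equation}

\paragraph{Binary factors.}
Let $\omega$ consist of a uniformly random ordering of the factors and two independent samples of each factor. Let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. Generate $s$ by letting $\sigma_i$ choose between the two samples of the factor in position $i$. The joint law of everything is invariant under permutations of the positions, and we refer to this as exchangeability. \emph{Until Section~\ref{app:collapse}, every conditional expectation, conditional covariance and mutual information is also conditioned on $\omega$, and every $\sigma$-field contains $\omega$.} An outer $\E$ averages over $\omega$ too.

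Since $\clip$ is $1$-Lipschitz, $D_k=o(d)$ and~\eqref{eq:trunc} give
\begin{equation}\label{eq:stable}
\E\Var(\varphi\mid\sigma_{>k})=o(d).
\end{equation}

Extend both $Q(s\mid z)$ and $\pi(s\mid z)$ by the conditional law of $(\omega,\sigma)$ given $s$. This leaves their divergence unchanged, and conditioning on $\omega$ can only reduce it. Under the extension of $\pi$, the law of $\sigma$ given $(z,\omega)$ is proportional to $e^{\Phi(s)-\ell(s,f(z))}$. Given any other signs, each sign therefore has conditional mean at most $\varrho=\tanh b<1$ in absolute value. The chain rule, Pinsker's inequality and~\eqref{eq:gap} yield
\[
\sum_{i=1}^d\E\big(|\E[\sigma_i\mid z,\sigma_{>i}]|-\varrho\big)_+^2\le2\Delta .
\]
The terms are nonincreasing in $i$, by exchangeability and Jensen's inequality. So if $\mathcal W$ is generated by $z$, independent noise, and a fixed set of at most $d-k$ signs other than $\sigma_i$, then
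\begin{equation}\label{eq:private}
\E\big(|\E[\sigma_i\mid\mathcal W]|-\varrho\big)_+^2\le2\Delta/k\to0 .
\end{equation}

\paragraph{Scales.}
Let $\tilde z_u=z+B_u/u$, and let $\cG_i=\cG_i(u)$ be generated by $\tilde z_u$ and $\sigma_{>i}$. Put
\[
J_i(u)=\E\big(\E[\sigma_i\mid\cG_i(u)]\big)^2,\qquad \bar J_i=J_i(2)+\int_1^2J_i(u)\,du\in[0,2].
\]
Then $J_i(u)$ is nonincreasing in $i$ and nondecreasing in $u$.

Choose an integer $n_0=o(d)$ such that both $k$ and the left side of~\eqref{eq:stable} are $o(n_0)$. Choose integers $p\to\infty$ and even $L\to\infty$ with $n_0L^p\le d$. For some $n\in\{n_0,n_0L,\dots,n_0L^{p-1}\}$ we have $\bar J_n-\bar J_{Ln}\le2/p$. For some $N\in(Ln/2,Ln]$ we then have $\bar J_{N-1}-\bar J_N\le4/(pN)$. In summary,
\begin{equation}\label{eq:scales}
k=o(n),\quad n=o(N),\quad \bar J_n-\bar J_N\to0,\quad N(\bar J_{N-1}-\bar J_N)\to0,\quad \E\Var(\varphi\mid\sigma_{>k})=o(N).
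\end{equation}

\subsection{The Representation Can Be Decoded}

The goal of this section is the following statement.

\begin{proposition}\label{prop:decode}
$\E\Var(\varphi\mid z,\sigma_{>N})=o(N)$.
\end{proposition}

Let $u\in[\frac12,2]$. Given $\cG_0$, which determines $s$, the vector $z$ is Gaussian with mean $M$ and covariance $\Gamma$, where
\[
\tau_j=\frac{uv_j}{1+uv_j},\qquad M_j=r_j+\tau_j(\tilde z_{u,j}-r_j),\qquad\Gamma=\operatorname{diag}(\tau_j/u).
\]
Put $\Sigma_i=\Cov(M\mid\cG_i)$ and $V_i(u)=\E\tr\Sigma_i$. By the law of total variance, $V_i=\E\Var(z\mid\cG_i)-\E\Var(z\mid\cG_0)$. Also $I(\sigma_{\le i};\tilde z_u\mid\sigma_{>i})=I(z;\tilde z_u\mid\sigma_{>i})-I(z;\tilde z_u\mid\sigma)$. So~\eqref{eq:immse} gives
\begin{equation}\label{eq:V}
\frac{d}{du}I(\sigma_{\le i};\tilde z_u\mid\sigma_{>i})=\tfrac12V_i(u),\qquad\text{and hence}\qquad\int_{1/2}^2V_i(u)\,du\le2i .
\end{equation}

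We first relate $M$ to the parameters of the encoder. Let $\hat\sigma$ be a conditionally independent copy of $\sigma$ given $\cG_N(u)$. Hats denote quantities computed from $\hat\sigma$ and the same $\tilde z_u$. Put
\[
a_j=(1-\hat\tau_j)(r_j-\hat r_j),\qquad e_j=\min\{1,\ a_j^2+(\tau_j-\hat\tau_j)^2\}.
\]

\begin{lemma}\label{lem:param}
For all $\lambda>1$ and $u\in[\frac12,2]$, we have $\ \E\sum_je_j\le\dfrac{4}{\log\lambda}\big(2\lambda V_N(u)+N\big)$.
\end{lemma}

\begin{proof}
We have $M_j-\hat M_j=a_j+(\tau_j-\hat\tau_j)(\tilde z_{u,j}-r_j)$ and $\E\|M-\hat M\|^2=2V_N$. Define a reference law by keeping $(\omega,\sigma,\hat\sigma)$ and redrawing $\tilde z_u$ from its law given $(\omega,\sigma)$. The divergence of the true law from it is $I(\hat\sigma;\tilde z_u\mid\sigma)\le N$.

Under the reference law, the differences $M_j-\hat M_j$ are conditionally independent Gaussians with means $a_j$ and variances $w_j\ge(\tau_j-\hat\tau_j)^2/2$. With $t=2\lambda w_j$,
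\[
-\log\E\,e^{-\lambda\mathcal N(a_j,w_j)^2}=\tfrac12\log(1+t)+\frac{\lambda a_j^2}{1+t}\ \ge\ \frac{\log\lambda}{4}\,e_j .
\]
If $t\ge\sqrt\lambda$, the first term alone proves the inequality. If $t<\sqrt\lambda$, concavity bounds the first term below by $(t/\sqrt\lambda)\frac14\log\lambda\ge(\tau_j-\hat\tau_j)^2\frac14\log\lambda$. The second term is then at least $\sqrt\lambda\,a_j^2/2\ge a_j^2\frac14\log\lambda$.

Now apply the Donsker--Varadhan inequality to $\frac14\log\lambda\sum_je_j-\lambda\|M-\hat M\|^2$.
\end{proof}

\begin{lemma}\label{lem:frob}
$\int_1^2\E\|\Sigma_N\|_F^2\,du=O(N)$.
\end{lemma}

\begin{proof}
Let $\bar\Gamma=\E[\Gamma\mid\cG_N]$, so that $\Cov(z\mid\cG_N)=\Sigma_N+\bar\Gamma$. Both summands are positive semidefinite, so~\eqref{eq:immse} gives
\[
V_N'=-\E\|\Sigma_N+\bar\Gamma\|_F^2+\E\|\Gamma\|_F^2\le-\E\|\Sigma_N\|_F^2+\E\|\Gamma-\bar\Gamma\|_F^2 .
\]
The last term equals $\frac1{2u^2}\E\sum_j(\tau_j-\hat\tau_j)^2$. This is $O(V_N+N)$ by Lemma~\ref{lem:param} with $\lambda=2$. By~\eqref{eq:V}, some $u_0\in[\frac12,1]$ has $V_N(u_0)\le4N$. Integrate from $u_0$ to $2$ and use~\eqref{eq:V} again.
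\end{proof}

In the next two lemmas, $u$ is uniform on $[1,2]$, independent of everything else, and included in all conditionings. Let
\[
A=\Cov(\sigma_{\le N},M\mid\cG_N)=\Cov(\sigma_{\le N},z\mid\cG_N)\in\R^{N\times m},
\]
and let $\|A\|_*$ be the sum of its singular values. The following lemma is where the tails of the Gaussian noise enter.

\begin{lemma}\label{lem:nuclear}
$\E\|A\|_*=o(N)$.
\end{lemma}

\begin{proof}
Let $w_1,\dots,w_N$ be the rows of the polar factor of $A$. They are $\cG_N$-measurable and satisfy $\sum_iw_iw_i^\top\preceq I$. Put $X_i=\langle w_i,M-\E[M\mid\cG_N]\rangle$. Then $\E\|A\|_*=\sum_i\E[\sigma_iX_i]$, and by~\eqref{eq:V},
\[
\sum_i\E X_i^2\le\E\tr\Sigma_N\le2N,\qquad\sum_i\E\Var(X_i\mid\cG_n)\le\E\tr\Sigma_n\le2n .
\]
The indices $i\le n$ contribute at most $\sqrt{2nN}=o(N)$ to $\E\|A\|_*$. Now let $i$ be uniform in $(n,N]$ and included in all conditionings. Then $\E X_i^2=O(1)$ and $\E\Var(X_i\mid\cG_n)\to0$. It remains to show that $\E[\sigma_iX_i]\to0$.

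Let $\cF$ be generated by $\tilde z_u$ and the signs $\sigma_j$ with $j>n$ and $j\ne i$. Then $\cG_N\subset\cF$, and $\cF$ and $\sigma_i$ together generate $\cG_n$. Put $h_\pm=\E[X_i\mid\cF,\sigma_i=\pm1]$. We claim that $h_+-h_-\to0$ in probability.

Consider the statistic
\[
\langle w_i,z-\E[M\mid\cG_N]\rangle=X_i+\xi,\qquad\xi=\langle w_i,z-M\rangle .
\]
It is determined by $\cF$ and $z$. Given $\cG_0$, the variable $\xi$ is a centered Gaussian with variance at most $1$. Let $\mu_\pm$ be the law of the statistic given $\cF$ and $\sigma_i=\pm1$. Put
\[
p_\pm=\Pr(\sigma_i=\pm1\mid\cF),\qquad e=\E\big[(|\E[\sigma_i\mid\cF,z]|-\varrho)_+\mid\cF\big].
\]
For every Borel set $S$ we have $|p_+\mu_+(S)-p_-\mu_-(S)|\le\varrho\,(p_+\mu_+(S)+p_-\mu_-(S))+e$. That is,
\begin{equation}\label{eq:approx}
(1-\varrho)\,p_\pm\mu_\pm(S)\le(1+\varrho)\,p_\mp\mu_\mp(S)+e .
\end{equation}
By~\eqref{eq:private}, $e\to0$ in probability.

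If the claim fails, then along a subsequence we can pick realizations of $\cF$ for which $|h_+-h_-|$ is bounded away from zero, $e\to0$, and $\E[\Var(X_i\mid\cG_n)\mid\cF]\to0$. Taking $S=\R$ in~\eqref{eq:approx} shows that $p_\pm$ are bounded away from zero. Hence $\mu_\pm$ is the law of $h_\pm+\xi$, up to a term that vanishes in probability. Under either sign, $\xi$ is symmetric and $\E e^{t\xi}\le e^{t^2/2}$.

Translate so that $h_-=0$. Then the laws $\mu_-$ are tight. By~\eqref{eq:approx} so are the laws $\mu_+$, and therefore $h_+$ is bounded. Pass to weak limits along a further subsequence. The limits are symmetric about different points and have all exponential moments. By~\eqref{eq:approx}, each is at most a constant times the other. This contradicts Lemma~\ref{lem:reflect} and proves the claim.

Finally, since $\E[X_i\mid\cG_N]=0$,
\[
\E[\sigma_iX_i]=\E\Big[(\sigma_i-\E[\sigma_i\mid\cF])\big(\E[X_i\mid\cG_n]-\E[X_i\mid\cF]\big)\Big]+\E\Big[\big(\E[\sigma_i\mid\cF]-\E[\sigma_i\mid\cG_N]\big)X_i\Big].
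\]
The variable $\E[X_i\mid\cG_n]-\E[X_i\mid\cF]$ is bounded in $L^2$ and is at most $|h_+-h_-|$ in absolute value. So it tends to zero in $L^1$, and the first term vanishes. By exchangeability and Cauchy--Schwarz, the square of the second term is at most $\E X_i^2\int_1^2(J_{n+1}-J_N)\,du$. This tends to zero by~\eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:hs}
$\E\|A\|_F^2=o(N)$.
\end{lemma}

\begin{proof}
Let $R=\Cov(\sigma_{\le N}\mid\cG_N)$, and let $R^\circ$ be its off-diagonal part. By Cauchy--Schwarz, $R_{12}^2\le\Var(\E[\sigma_1\mid\cG_N,\sigma_2]\mid\cG_N)$. Exchangeability and~\eqref{eq:scales} then give
\[
\E\|R^\circ\|_F^2\le N^2\int_1^2(J_{N-1}-J_N)\,du=o(N).
\]
The joint covariance of $\sigma_{\le N}$ and $M$ is positive semidefinite, so $A=R^{1/2}H\Sigma_N^{1/2}$ with $\|H\|_{\mathrm{op}}\le1$.

Let $\Pi$ project onto the eigenspaces of $R$ with eigenvalue above $2$. The diagonal entries of $R$ are at most $1$. So a unit eigenvector $q$ with eigenvalue $\lambda>2$ has $q^\top R^\circ q\ge\lambda/2$. It follows that $\|\Pi R\|_F\le2\|R^\circ\|_F$, and
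\[
\|\Pi A\|_F^2=\tr(\Pi R\,H\Sigma_NH^\top)\le2\|R^\circ\|_F\|\Sigma_N\|_F .
\]
The matrix $A'=(I-\Pi)A$ satisfies $A'^\top A'\preceq2\Sigma_N$. Its singular values therefore have sum at most $\|A\|_*$, and the sum of their fourth powers is at most $4\|\Sigma_N\|_F^2$. H\"older's inequality gives
\[
\E\|A\|_F^2\le\big(\E\|A\|_*\big)^{2/3}\big(4\E\|\Sigma_N\|_F^2\big)^{1/3}+2\big(\E\|R^\circ\|_F^2\;\E\|\Sigma_N\|_F^2\big)^{1/2}.
\]
Both terms are $o(N)$ by Lemmas~\ref{lem:frob} and~\ref{lem:nuclear}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
By~\eqref{eq:immse} with $U=\sigma_N$ and exchangeability, $J_N(2)-J_N(1)=\E\|A\|_F^2/N\to0$. So, uniformly in $n<i\le N$,
\[
\E\big(\E[\sigma_i\mid\cG_i(2)]-\E[\sigma_i\mid\cG_i(1)]\big)^2=J_i(2)-J_i(1)\le J_n(2)-J_N(1)\to0 .
\]
The binary entropy function is uniformly continuous. Hence $I(\sigma_i;\tilde z_2\mid\sigma_{>i})-I(\sigma_i;\tilde z_1\mid\sigma_{>i})\to0$, uniformly in the same range. Each of the $n$ remaining differences is at most $\log2$. Summing over $i\le N$ and using~\eqref{eq:V} gives $\int_1^2V_N\,du=o(N)$.

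Choose $u\in[1,2]$ with $V_N(u)=o(N)$. Lemma~\ref{lem:param}, with $\lambda$ arbitrarily large, gives $\E\sum_je_j=o(N)$. Where $v_j\le3$ we have $1-\tau_j\ge1/7$, so $\chi(v_j)$ is a $49$-Lipschitz function of $\tau_j$. Therefore
\[
|\varphi_j-\hat\varphi_j|\le\min\{2K,\ 49K|\tau_j-\hat\tau_j|+7|a_j|\}=O(\sqrt{e_j}).
\]
Thus $\E\Var(\varphi\mid\cG_N(u))=\frac12\E\|\varphi-\hat\varphi\|^2=o(N)$. Replacing $\tilde z_u$ by $z$ can only reduce this quantity.
\end{proof}

\subsection{A Stable and Decodable Representation Is Uninformative}

Fix a fresh Gaussian vector $g$. For a random vector $\rho$ independent of $g$, put $p_i(\rho)=\E[\sigma_i\mid\rho+g,\sigma_{>i}]$.

\begin{lemma}\label{lem:cont}
If $\E\|\rho-\varphi\|^2=o(N)$, then $\sum_{i\le N}\E\big(p_i(\rho)-p_i(\varphi)\big)^2=o(N)$.
\end{lemma}

\begin{proof}
Write $\cI(W)=I(\sigma_{\le N};W\mid\sigma_{>N})$ and $F(\lambda)=\cI(\varphi+g/\sqrt\lambda)$. Since $\varphi$ is a function of $(\omega,\sigma)$, the function $F$ is concave, with $F(0)=0$ and $F\le N$. Fix $t\in(0,\frac12)$, and let $W=\rho+g$ and $W'=\varphi+g+tg'$.

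The vector $\pm(\rho-\varphi)+tg'$ carries at most $\E\|\rho-\varphi\|^2/(2t^2)=o(N)$ nats about any collection of variables that, together with $\rho-\varphi$, is independent of $g'$. Applying this to $W'-W$ gives
\[
\cI(W,W')\le\cI(W)+o(N).
\]
Next, write $g=\sqrt{1-t^2}\,g_1+tg_2$, so that $W=(\varphi+\sqrt{1-t^2}\,g_1)+(\rho-\varphi+tg_2)$. The same bound and concavity give
\[
\cI(W)\le F\Big(\frac1{1-t^2}\Big)+o(N)\le\frac{1+t^2}{1-t^2}\,F\Big(\frac1{1+t^2}\Big)+o(N)\le\cI(W')+3t^2N+o(N).
\]
By the chain rule and Pinsker's inequality,
\[
\sum_{i\le N}\E\big(\E[\sigma_i\mid W,W',\sigma_{>i}]-\E[\sigma_i\mid W,\sigma_{>i}]\big)^2\le2\big(\cI(W,W')-\cI(W)\big),
\]
and likewise with $W$ and $W'$ exchanged. Hence
\[
\sum_{i\le N}\E\big(p_i(\rho)-\E[\sigma_i\mid W',\sigma_{>i}]\big)^2\le12t^2N+o(N).
\]
The same estimate holds for $\rho=\varphi$, with the same $W'$. Since $t$ is arbitrary, the lemma follows.
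\end{proof}

\begin{proposition}\label{prop:uninf}
$\sum_{i\le d}\E\,p_i(\varphi)^2=o(d)$.
\end{proposition}

\begin{proof}
Let $\rho_1=\E[\varphi\mid z,\sigma_{>N}]$ and $\rho_2=\E[\varphi\mid\sigma_{>k}]$. Lemma~\ref{lem:cont} applies to both, by Proposition~\ref{prop:decode} and~\eqref{eq:scales}. Let $i$ be uniform in $(k,N]$ and included in all conditionings. Then $p_i(\rho_1)$, $p_i(\rho_2)$ and $p_i(\varphi)$ differ by $o(1)$ in $L^2$.

Let $\cF$ be generated by $g$ and the signs $\sigma_j$ with $j>k$ and $j\ne i$. The variable $p_i(\rho_2)$ is determined by $\cF$ and $\sigma_i$. Call its two possible values $h_+$ and $h_-$. The variable $p_i(\rho_1)$ is determined by $\cF$ and $z$. Guess $\sigma_i$ according to which of $h_\pm$ is closer to $p_i(\rho_1)$.

Fix $t>0$ and consider the $\cF$-measurable event $S=\{|h_+-h_-|>t\}$. The probability that $S$ occurs and the guess is wrong is at most $\Pr(|p_i(\rho_1)-p_i(\rho_2)|\ge t/2)\to0$. But the guess uses only $\cF$ and $z$. By~\eqref{eq:private}, the same probability is at least $\frac{1-\varrho}2\Pr(S)-o(1)$. Thus $h_+-h_-\to0$ in probability.

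The sign $\sigma_i$ is uniform and independent of $\cF$, so
\[
\E\,p_i(\rho_2)^2=\E[\sigma_i\,p_i(\rho_2)]=\tfrac12\E[h_+-h_-]\to0 .
\]
It follows that $\sum_{i\le N}\E\,p_i(\varphi)^2=o(N)$. The terms are nonincreasing in $i$ by exchangeability, which gives the claim.
\end{proof}

\subsection{An Uninformative Representation Collapses}\label{app:collapse}

We now return to the original factors and stop conditioning on $\omega$. Let $W=\varphi+g$. For a fixed ordering of the factors, relabeled $1,\dots,d$, put
\[
\delta_i=\E\,\TV\big(\operatorname{law}(s_i\mid W,s_{>i}),\,P_i\big)=\E\,\TV\big(\operatorname{law}(W\mid s_{\ge i}),\,\operatorname{law}(W\mid s_{>i})\big).
\]
Given the ordering, $\E|p_i(\varphi)|$ can only decrease if we condition on less, namely on $W$, $s_{>i}$ and the two samples of factor $i$. It then equals the expected total variation distance between the laws of $W$ given $s_{>i}$ and each of the two samples. By convexity, this is at least $\delta_i$. Proposition~\ref{prop:uninf} therefore provides an ordering with $\sum_i\delta_i=o(d)$.

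Let $\psi_i\in[-\eps,\eps]$ be the log-density of $\pi(s_i\mid z,s_{>i})$ with respect to $P_i$. By~\eqref{eq:gap},
\[
I(s;z)\le\Delta+\sum_i\E\psi_i .
\]
If $s_i$ is redrawn from its law given $(W,s_{>i})$, independently of $z$, then $e^{\psi_i}$ has mean at most $1+e^\eps\delta_i$. The Donsker--Varadhan inequality thus gives $I(s_i;z\mid W,s_{>i})\ge\E\psi_i-e^\eps\delta_i$. Since $z$ and $W$ are independent given $s$,
\[
I(z;W)=I(s;z)-I(s;z\mid W)\le\Delta+e^\eps\sum_i\delta_i=o(d).
\]
Together with~\eqref{eq:gap}, this shows that $\E\KL(\operatorname{law}(z\mid W)\|\gamma_m)=o(d)$. Applying the Donsker--Varadhan inequality to $t\langle z,W\rangle$, conditionally on $W$, gives for each $t>0$
\[
t\,\E\langle r,\varphi\rangle=t\,\E\langle z,W\rangle\le o(d)+\tfrac{t^2}2(K^2+1)\kappa d .
\]
Hence $\E\langle r,\varphi\rangle=o(d)$. By~\eqref{eq:trunc} and $\E\|r\|^2=O(d)$, also $\E\langle r,\clip(r)\rangle=o(d)$. Finally,
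\[
r_j^2\le r_j\clip(r_j)+4(|r_j|-K/2)_+^2 .
\]
By~\eqref{eq:tail} and the choice of $K$,
\[
\Var(r)\le\E\|r\|^2\le o(d)+16\Delta+16mT(K/2)\le\tfrac\alpha2d+o(d).
\]
This contradicts $\Var(r)\ge\alpha d$ and proves Theorem~\ref{thm:chaos}. \qed

\section{Proofs of Theorem~\ref{thm:count} and Proposition~\ref{prop:attain}}\label{app:count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Take $\eta<\theta/2$. For $i\ne i'$, independence gives $\Var\E[r_j\mid s_i]+\Var\E[r_j\mid s_{i'}]\le\Var r_j$. So distinct disentangled factors use distinct coordinates. Put
\[
A_j=\KL(Q(z_j)\|\gamma_1),\qquad B_i=\E\,\KL\big(Q(s_i\mid z,s_{>i})\,\|\,\pi(s_i\mid z,s_{>i})\big).
\]
Since the prior is a product,~\eqref{eq:gap} and the chain rule give $\sum_jA_j+\sum_iB_i\le\Delta$. It suffices to show that, for small enough $\eta$, we have $A_j+B_i\ge\eta$ whenever $r_j$ disentangles $s_i$.

Otherwise there is a sequence of instances with $A_j+B_i\to0$, $\E\Var(r_j\mid s_i)\to0$ and $\Var r_j\ge\theta$. Let $\bar\pi(s_i\mid z_j)$ be the conditional expectation of $\pi(s_i\mid z,s_{>i})$ given $z_j$. Its density with respect to $P_i$ lies in $[e^{-\eps},e^\eps]$. By convexity, the divergence of $Q(s_i,z_j)$ from $\gamma_1(dz_j)\bar\pi(ds_i\mid z_j)$ is at most $A_j+B_i$. Pinsker's inequality then gives a function $e(s_i)\ge0$ with $\E e\to0$ such that, for all Borel sets $S$,
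\[
e^{-\eps}\gamma_1(S)-e(s_i)\le Q(z_j\in S\mid s_i)\le e^\eps\gamma_1(S)+e(s_i).
\]

Let $h(s_i)=\E[r_j\mid s_i]$, and suppose that $h$ does not tend to zero in probability. Along a subsequence, pick values of $s_i$ at which $|h|$ is bounded away from zero while $e$ and $\Var(r_j\mid s_i)$ tend to zero. The conditional laws of $z_j$ are tight. Up to a term that vanishes in probability, they are symmetric about $h$, so $h$ is bounded. A weak limit is symmetric about a nonzero point and lies between $e^{-\eps}\gamma_1$ and $e^\eps\gamma_1$. This contradicts Lemma~\ref{lem:reflect}.

Hence $r_j\to0$ in probability. By~\eqref{eq:tail} with $S=\{j\}$, for every $K$,
\[
\E r_j^2\le\E\min(r_j^2,4K^2)+16A_j+16T(K).
\]
Thus $\E r_j^2\to0$, which contradicts $\Var r_j\ge\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
Draw $y$ given $x$ with density $e^{\Phi-\ell}$ with respect to $\nu^*$. This is possible because $\Phi$ and $\ell$ depend on $s$ only through $x$. Then $I(x;y)\le\E[\Phi-\ell]$, so $I(x;y)+\E\ell\le\cL_0$. Almost surely $Z(y)=1$. For such $y$, the function $\Phi-\ell(\cdot,y)$ has oscillation at most $\eps d$ and its exponential has mean one, so it is bounded by $\eps d$ in absolute value. In particular, $I(x;y)\le\eps d$.

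The strong functional representation lemma (Li and El Gamal, 2018, Theorem 1) states that $y$ can be written as a function of $x$ and an independent variable $U$, with
\[
H(y\mid U)\le I(x;y)+\log(I(x;y)+1)+4 .
\]
Fixing a suitable value of $U$ gives a deterministic map $x\mapsto y$. It has countably many values $y_k$, with probabilities $p_k>0$ and $Z(y_k)=1$, and it satisfies $\E\ell+H(y)\le\cL_0+\log(\eps d+1)+4$.

Place disjoint intervals of lengths $p_k$ in $[0,1]$. When $y=y_k$, let $r_1$ be the midpoint of the $k$-th interval and $v_1=p_k^2/(4d)$. Let all other coordinates follow the prior. The decoder outputs $y_k$ on the $k$-th interval and $y_1$ outside all intervals. By Chebyshev's inequality it errs with probability at most $1/d$, and an error costs at most $2\eps d$. The KL term is at most $H(y)+\frac12\log d+1$. Adding up gives $\Delta\le\frac32\log d+3\eps+5$. The coordinates of $z$ are independent and $\Var z_1\le\frac12$, which gives the claims about the penalties.
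\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We compress blocks of $L$ factors and protect the result with a random low-density code. All constants depend only on $b$. Let $q=1/(1+e^b)$ and $R=\log2-H(q)>0$, where $H$ is the binary entropy. By symmetry and convexity the uniform $\nu$ is optimal, so $\cL_0=d(R+bq)$.

\paragraph{Compression.}
A Hamming ball of radius $\lfloor qL\rfloor$ in $\{0,1\}^L$ has between $e^{LH(q)-O(\log L)}$ and $e^{LH(q)}$ points. Choosing centers at random gives a cover by $M$ such balls, where $R'=(\log M)/L$ satisfies $R\le R'\le R+O(\log L/L)$. Split $s$ into $n=d/L$ blocks and map each block to a center that covers it. This gives a message of $n$ independent symbols. For large $L$, each value of a symbol has probability at most $\frac12$.

\paragraph{Encoding.}
Let $t=\lceil\log_2L\rceil$, $R''=R'+C_1/L$ and $v=e^{-2R''}$, with $C_1$ chosen below. We take $L$ large enough that $t\ge2$ and $R''\le R+1$. Each coordinate $j\le d$ draws $t$ independent uniform positions in $[n]$, and a table of $M^t$ independent $\mathcal N(0,1-v)$ entries. The mean $r_j$ is the entry indexed by the symbols in those positions, and $v_j=v$. The decoder outputs the centers of a most likely message.

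Averaged over the code, the KL term is $dR''$. Resampling a factor affects one symbol, so the average of $D_1$ is at most $2dt/n=2Lt$. The variances $\Var(r_j)$ are independent and identically distributed over the choice of code, with mean at least $(1-v)/2$ and second moment at most $3$. So $\Var(r)\ge\alpha d$ with probability tending to one as $d\to\infty$, where $\alpha=(1-e^{-2R})/4$.

\paragraph{Decoding.}
Fix the true message, and let $\iota_j$ be the log-density of $\mathcal N(r_j,v)$ with respect to $\gamma_1$, evaluated at $z_j$. Over the code and the noise, the $\iota_j$ are independent, identically distributed, and independent of the chosen positions. Each equals $R''$ plus half the difference of two $\chi^2_1$ variables. So its mean is $R''$, and $\E e^{|\iota_j|/2}=O(1)$.

For $B\subset[n]$, let $J(B)$ be the set of coordinates that read a position in $B$, and put $S_B=\sum_{j\in J(B)}\iota_j$. A message that differs from the true one exactly on $B$ uses fresh table entries on $J(B)$. Given the positions, $r$ and $z$, its likelihood ratio against the true message therefore has mean $e^{-S_B}$. The conditional probability that some such message is at least as likely as the true one is at most $M^{|B|}e^{-S_B}$.

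We claim that, with probability tending to one,
\begin{equation}\label{eq:SB}
S_B\ge|B|\log M+n\qquad\text{for all $B$ with }|B|\ge C_2n/L .
\end{equation}
Write $\phi=|B|/n$, so that $|B|\log M=\phi dR'$.

If $\phi\le\frac12$, each $j$ lies in $J(B)$ independently, with probability at least $1.5\phi$. Choose a constant $\lambda\in(0,\frac12]$ with $\E e^{-\lambda\iota_j}\le1-0.9\lambda R''$. Then $\E e^{-\lambda S_B}\le e^{-1.35\lambda\phi dR''}$. So~\eqref{eq:SB} fails for $B$ with probability at most $e^{n-0.35\lambda\phi dR}$. This is at most $e^{-n}$ if $C_2=6/(\lambda R)$.

If $\phi>\frac12$, each $j$ lies outside $J(B)$ independently, with probability at most $2^{-t}\le1/L$. Hence $\E\exp(\frac12\sum_{j\notin J(B)}\iota_j)\le e^{C_3n}$ for a constant $C_3$. This sum exceeds $2(C_3+1)n$ with probability at most $e^{-n}$. Independently of the choice of $B$, Chebyshev's inequality gives $\sum_j\iota_j\ge dR''-n$ with probability tending to one, since $L$ is fixed. With $C_1=2C_3+4$, the two bounds give $S_B\ge dR'+n$.

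A union bound over the $2^n$ sets $B$ proves~\eqref{eq:SB}. A second union bound shows that, with probability tending to one, fewer than $C_2n/L$ symbols are decoded wrongly. Each wrong symbol costs at most $bL$. Averaged over the code,
\[
\Delta\le d(R''-R)+bC_2d/L+o(d)=O(d\log L/L)
\]
for all sufficiently large $d$. Both $\Delta$ and $D_1$ are nonnegative, so each exceeds three times its mean with probability at most $\frac13$. Some code therefore satisfies all three claims. \qed

\section{Limitations of Our Results}

The constants in Theorems~\ref{thm:chaos} and~\ref{thm:count} come from compactness arguments, and we expect them to be very small when $b$ is large. The theorems make no numerical prediction for benchmarks with a handful of factors. Assumption~\ref{ass} excludes factors such as global lighting, whose effect grows with the size of the image, and it requires bounded logits for a Bernoulli decoder.

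The two theorems apply to every model, however it was trained. Corollary~\ref{cor:objectives}, in contrast, concerns population losses with the exact total correlation, and it compares against unrestricted encoders and decoders. It does not cover the AnnealedVAE or DIP-VAE-I objectives. We do not determine whether exact optima are collapsed or chaotic.

Finally, we rule out coordinates that are nearly functions of one factor, and representations that are stable under interventions. A chaotic coordinate may still be correlated with a single factor, so we do not claim that scores such as the mutual information gap vanish.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, and K. Murphy. Fixing a broken ELBO. \emph{ICML}, 2018.
\item C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559, 2024.
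\item I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES}, 90, 1999.
\item C. Burgess, I. Higgins, A. Pal, L. Matthey, N. Watters, G. Desjardins, and A. Lerchner. Understanding disentangling in $\beta$-VAE. arXiv:1804.03599, 2018.
\item R. T. Q. Chen, X. Li, R. Grosse, and D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. \emph{NeurIPS}, 2018.
\item I. Csisz\'ar. On an extremum problem of information theory. \emph{Studia Sci. Math. Hungar.}, 9, 1974.
\item B. Dai and D. Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
\item C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\item P. G\'acs and J. K\"orner. Common information is far less than mutual information. \emph{Probl. Control Inf. Theory}, 2, 1973.
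\item M. Gastpar, B. Rimoldi, and M. Vetterli. To code, or not to code: lossy source-channel communication revisited. \emph{IEEE Trans. Inf. Theory}, 49, 2003.
\item L. Gresele, J. von K\"ugelgen, V. Stimper, B. Sch\"olkopf, and M. Besserve. Independent mechanism analysis, a new concept? \emph{NeurIPS}, 2021.
\item D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 51, 2005.
\item I. Higgins et al. $\beta$-VAE: Learning basic visual concepts with a constrained variational framework. \emph{ICLR}, 2017.
\item M. Hoffman and M. Johnson. ELBO surgery: yet another way to carve up the variational evidence lower bound. \emph{NIPS Workshop on Advances in Approximate Bayesian Inference}, 2016.
\item A. Hyv\"arinen and P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. \emph{Neural Networks}, 12, 1999.
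\item H. Kim and A. Mnih. Disentangling by factorising. \emph{ICML}, 2018.
\item A. Kumar and B. Poole. On implicit regularization in $\beta$-VAEs. \emph{ICML}, 2020.
\item A. Kumar, P. Sattigeri, and A. Balakrishnan. Variational inference of disentangled latent concepts from unlabeled observations. \emph{ICLR}, 2018.
\item C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inf. Theory}, 64, 2018.
\item R. Liptser and A. Shiryaev. \emph{Statistics of Random Processes I}. Springer, second edition, 2001.
\item F. Locatello, S. Bauer, M. Lucic, G. R\"atsch, S. Gelly, B. Sch\"olkopf, and O. Bachem. A sober look at the unsupervised learning of disentangled representations and their evaluation. \emph{JMLR}, 21, 2020.
\item J. Lucas, G. Tucker, R. Grosse, and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. \emph{NeurIPS}, 2019.
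\item A. Mazumdar, V. Chandar, and G. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. \emph{IEEE J. Sel. Areas Commun.}, 32, 2014.
\item F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\item D. Mir. Information-theoretic foundations of differential privacy. \emph{Foundations and Practice of Security}, 2012.
\item A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\item P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\item P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. \emph{NeurIPS}, 2022.
\item M. Rolinek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). \emph{CVPR}, 2019.
\item A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. \emph{ICLR}, 2022.
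\item M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: how functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.
\item T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. \emph{COLT}, 2020.
\item R. Suter, \DJ. Miladinovi\'c, B. Sch\"olkopf, and S. Bauer. Robustly disentangled causal mechanisms: validating deep representations for interventional robustness. \emph{ICML}, 2019.
\item M. Vu, X. Wan, and S. Wei. Mutual information collapse explains disentanglement failure in $\beta$-VAEs. arXiv:2602.09277, 2026.
\item Z. Wen and A. Gohari. Stable source coding. arXiv:2601.16680, 2026.
\item D. Zietlow, M. Rolinek, and G. Martius. Demystifying inductive biases for (beta-)VAE based architectures. \emph{ICML}, 2021.
\end{list}

\end{document}
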